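\documentclass[10pt,a4paper]{article}
\usepackage{charter, amsmath, amsthm, amssymb}
\usepackage[lmargin=30mm,rmargin=30mm,tmargin=25mm,bmargin=25mm]{geometry}
\renewcommand{\baselinestretch}{1.10}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\title{Minimum Entropy Problems and the Greene--Kleitman Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We show that the weights of the maximum $k$-colorable subgraphs of a graph determine its chromatic entropy within $\log e-1\approx 0.4427$ bits, and that this constant is best possible already for permutation graphs. The upper bound holds for minimum entropy set cover in general. It yields polynomial-time algorithms with an additive error of $0.443$ bits for coloring comparability and cocomparability graphs, and for orienting bipartite graphs.
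\end{abstract}

\section{Introduction}

A coloring has small entropy when a few of its classes contain most of the vertices. No $k$ classes can contain more vertices than a maximum $k$-colorable subgraph, so the sizes of these subgraphs give a lower bound on the entropy of every coloring. Cardinal, Fiorini, and Joret~\cite[Lemma~6 and Theorem~9]{CFJ} use this bound for unweighted interval graphs. They find a coloring within one bit of it, by an argument specific to intervals.

The bound makes sense for every graph. For a permutation graph, it is the entropy of the Robinson--Schensted shape of the permutation. It need not be attained, because optimal solutions for different values of $k$ need not come from a single coloring. We ask how many bits this incompatibility can cost. To our knowledge, the question has not been considered before.\medskip

The answer is $\log e-1$. (Logarithms are in base 2, and $H(p):=\sum_i p_i\log(1/p_i)$.) For permutations, the result reads as follows.
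\begin{quote}
{\em Every permutation of $n$ elements with Robinson--Schensted shape $\lambda$ has a partition into increasing subsequences whose entropy is at most $H(\lambda/n)+\log e-1$. No smaller constant has this property.}
\end{quote}

We prove the upper bound for arbitrary weighted set systems (Theorems~\ref{thm:range} and~\ref{thm:const}), and turn it into an algorithm (Theorem~\ref{thm:alg}) that improves the known guarantees for several orientation and coloring problems. We then give two extremal constructions. The first determines the worst case for each individual shape (Theorem~\ref{thm:shape}), and the second shows that permutations approach the constant (Theorem~\ref{thm:perm}). Finally, we compare the bound with graph entropy (Theorem~\ref{thm:korner}).

\section{Minimum Entropy Set Cover}

We use the following weighted form of the problem of Halperin and Karp~\cite{HK}.
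\begin{description}
\item[\sc instance:] A finite set $U$, positive weights $w(v)$ on $U$ with sum $1$, and a collection $\mathcal S$ of subsets covering $U$
\item[\sc solution:] A partition of $U$ into parts, each contained in a member of $\mathcal S$
\item[\sc objective:] Minimize $\sum_C w(C)\log(1/w(C))$, where $C$ ranges over the parts
\end{description}
The minimum is denoted by $\OPT$. In algorithmic statements the weights are rational.

Let $\alpha_k$ be the largest weight of a union of at most $k$ members of $\mathcal S$, and let $m$ be the least $k$ with $\alpha_k=1$. Let $(\hat\alpha_0,\dots,\hat\alpha_m)$ be the least concave majorant of $(\alpha_0,\dots,\alpha_m)$. The {\em profile} of the instance is the probability distribution $p$ on $[m]:=\{1,\dots,m\}$ given by
$$
p_i:=\hat\alpha_i-\hat\alpha_{i-1}.
$$
It is positive and nonincreasing. We set $p_i:=0$ for $i>m$, and call $k$ a {\em breakpoint} if $p_k>p_{k+1}$. At a breakpoint the majorant touches the sequence, that is, $\alpha_k=p_1+\dots+p_k$.

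We define the {\em cost} of a partition $\mathcal J$ of $[m]$ as
$$
\sum_{J\in\mathcal J}p(J)\log\frac{\max J}{p(J)},\qquad\text{where } p(J):=\sum_{i\in J}p_i,
$$
and let $H^+(p)$ be the minimum cost of a partition. Terms of weight zero always count as zero.

\paragraph{Results.}

The profile confines the optimum to a short interval.

\begin{theorem}
\label{thm:range}
Every instance with profile $p$ satisfies $H(p)\le\OPT\le H^+(p)$.
\end{theorem}

\begin{theorem}
\label{thm:const}
Every nonincreasing distribution $p$ on $[m]$ satisfies $H^+(p)\le H(p)+\log e-1$.
\end{theorem}

Both theorems are sharp, as we show in Section~\ref{sec:col}.

On general instances, the greedy algorithm has an additive error of $\log e\approx 1.4427$ bits, and achieving any smaller constant is NP-hard~\cite{CFJsc}. We can do better whenever we can solve the {\em prize-collecting problem}: given a rational $\theta>0$, find $\mathcal F\subseteq\mathcal S$ maximizing $w(\bigcup\mathcal F)-\theta|\mathcal F|$.

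\begin{theorem}
\label{thm:alg}
On any class of instances for which the prize-collecting problem is solvable in polynomial time, a solution of entropy at most $H(p)+0.443\le \OPT+0.443$ can be found in polynomial time. The collection $\mathcal S$ may be given implicitly.
\end{theorem}

The upper bounds adapt a known method. Concatenating optimal partial solutions, selected by a shortest path computation or a randomly shifted geometric sequence, is the approach of Goemans and Kleinberg~\cite{GoK} to the minimum latency problem. Archer, Levin, and Williamson~\cite{ALW} observed that prize-collecting solutions suffice there. Halld\'orsson, Kortsarz, and Shachnai~\cite{HKS} applied the method to sum coloring (see also~\cite{DF}), and Fukunaga, Halld\'orsson, and Nagamochi~\cite{FHN} studied colorings with concave costs. All these works give multiplicative guarantees. Additive comparisons with a lower bound obtained by majorization are known for minimum entropy coupling; see Compton~\cite{Co}.

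\paragraph{Concatenating Maximum Covers.}

From $\log z\le(z-1)\log e$ we get, for $x\ge0$ and $k,q>0$,
\begin{equation}
\label{eq:gibbs}
x\log\frac kx\ \le\ x\log\frac1q+(kq-x)\log e.
\end{equation}

Given a partition of $[m]$, number its blocks $J_1,\dots,J_s$ so that their maxima satisfy $k_1<\dots<k_s$, and let $q_j:=p(J_j)/k_j$. Then $\sum_jk_jq_j=1$, and the cost is $\sum_jp(J_j)\log(1/q_j)$. The partition is {\em regular} if its blocks are intervals, every $k_j$ is a breakpoint, and $q_1>\dots>q_s$.

\begin{lemma}
\label{lem:regular}
Every partition of minimum cost is regular.
\end{lemma}
\begin{proof}
If $q_j\le q_{j+1}$, merge $J_j$ and $J_{j+1}$. The new block has ratio $(p(J_j)+p(J_{j+1}))/k_{j+1}$, which exceeds both $q_j$ and $q_{j+1}$, so the cost decreases. Hence $q_1>\dots>q_s$.

Suppose that some $i<k_j$ lies in a block $J_{j'}$ with $j'>j$. Moving $i$ to $J_j$ gives blocks $J'_1,\dots,J'_s$ with the same maxima. By~\eqref{eq:gibbs}, their cost is at most $\sum_h p(J'_h)\log(1/q_h)$. This is less than the original cost, as $q_j>q_{j'}$. Hence the blocks are intervals.

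Finally, suppose that $j<s$ and $p_{k_j}=p_{k_j+1}=a$. After moving the boundary between $J_j$ and $J_{j+1}$ by $t\in\{-1,0,1\}$, these two blocks contribute
$$
(p(J_j)+at)\log\frac{k_j+t}{p(J_j)+at}+(p(J_{j+1})-at)\log\frac{k_{j+1}}{p(J_{j+1})-at}.
$$
On $[-1,1]$ the first term is concave in $t$, since $(x,y)\mapsto x\log(y/x)$ is concave, and the second is strictly concave. Thus $t=1$ or $t=-1$ decreases the cost, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:concat}
Consider a regular partition, and for each $j$ let $\mathcal F_j$ be a family of $k_j$ sets covering weight $\alpha_{k_j}$. For $j=1,\dots,s$ in turn, split the still unassigned elements of $\bigcup\mathcal F_j$ among the members of $\mathcal F_j$. The entropy of the resulting solution is at most the cost of the partition.
\end{lemma}
\begin{proof}
Every element is assigned, since $k_s=m$. Let $x_j$ be the weight assigned at stage $j$. This stage creates at most $k_j$ parts, so by concavity and~\eqref{eq:gibbs} the entropy is at most
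$$
\sum_j x_j\log\frac{k_j}{x_j}\le\sum_jx_j\log\frac1{q_j}.
$$
For every $j$ we have $x_1+\dots+x_j\ge\alpha_{k_j}=p(J_1)+\dots+p(J_j)$, with equality for $j=s$. As $\log(1/q_j)$ increases with $j$, summation by parts bounds the last sum by $\sum_jp(J_j)\log(1/q_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
The upper bound follows from Lemmas~\ref{lem:regular} and~\ref{lem:concat}. For the lower bound we argue as in~\cite{CFJ}. The $k$ heaviest parts of a solution weigh at most $\alpha_k\le p_1+\dots+p_k$. Thus $p$ majorizes the distribution of the solution, and therefore has no larger entropy~\cite[Lemma~1]{CFJ}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Choose $\sigma$ uniformly in $[0,1)$, and call the numbers $e^{2(j+\sigma)}$, $j\in\mathbb Z$, {\em thresholds}. Let $r_i$ be the largest threshold not exceeding $p_i$. Then $r_i=p_ie^{-2X_i}$ with $X_i$ uniform in $[0,1)$, so
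\begin{equation}
\label{eq:round}
E\left[\log\frac1{r_i}\right]=\log\frac1{p_i}+\log e,\qquad E[r_i]=\frac{1-e^{-2}}2\,p_i.
\end{equation}
Partition $[m]$ according to the value of $r_i$. The block with value $\theta$ has maximum $k(\theta):=|\{i:p_i\ge\theta\}|$. Applying~\eqref{eq:gibbs} to this block with $q=2\theta$, we obtain
$$
H^+(p)\le\sum_ip_i\log\frac1{2r_i}+\Big(2\sum_\theta\theta\,k(\theta)-1\Big)\log e,
$$
where $\theta$ ranges over all thresholds. Now $\sum_\theta\theta\,k(\theta)=\sum_ir_i/(1-e^{-2})$. By~\eqref{eq:round}, the second term therefore has expectation $0$, and the first has expectation $H(p)+\log e-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We first compute $p$, and an optimal family for every breakpoint, by the method of Eisner and Severance~\cite{ES}. A prize-collecting solution $\mathcal F$ gives a point $(|\mathcal F|,w(\bigcup\mathcal F))$ on the graph of $\hat\alpha$. We know the point $(0,0)$, and any $\theta<\min_vw(v)$ gives $(m,1)$. For two consecutive known points, we take as $\theta$ the slope of the segment joining them. This either gives a new point above the segment, or shows that the segment lies on the graph of $\hat\alpha$. At most $2m\le2|U|$ calls are needed.

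A partition into intervals ending at breakpoints is a path from $0$ to $m$ in an acyclic digraph on $0$ and the breakpoints, and its cost is a sum of arc lengths. Evaluating these lengths within $10^{-4}/m$, we find such a partition of cost at most $H^+(p)+2\cdot10^{-4}$, by Lemma~\ref{lem:regular}. While $q_j\le q_{j+1}$ for some $j$, we merge the two blocks, which decreases the cost. The final partition is regular, and we apply Lemma~\ref{lem:concat}. The guarantee follows from Theorem~\ref{thm:const}, since $\log e-1<0.4427$.
\end{proof}

\section{Minimum Entropy Orientations}

In the minimum entropy orientation problem, $U$ is the edge set of a graph, and $\mathcal S$ contains, for each vertex, the set of edges incident to it. Orienting each edge towards an endpoint of larger degree gives an error of at most one bit~\cite{CFJor}. Bonchi\c{s} and Istrate~\cite{BI} extended this rule to set systems of small average frequency.

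\paragraph{Results.}

On bipartite graphs, the error can be more than halved.

\begin{corollary}
Minimum entropy set cover can be approximated in polynomial time within $0.443$ bits when the incidence matrix of $\mathcal S$ is totally unimodular. In particular, this holds for minimum entropy orientations of edge-weighted bipartite graphs.
\end{corollary}
\begin{proof}
The prize-collecting problem amounts to minimizing $\theta\sum_Sx_S+\sum_vw(v)z_v$ over $0/1$ vectors such that $z_v+\sum_{S\ni v}x_S\ge1$ for all $v\in U$. The constraint matrix is the incidence matrix extended by an identity matrix. It is totally unimodular, so the linear relaxation solves the problem and Theorem~\ref{thm:alg} applies.
\end{proof}

\section{Minimum Entropy Coloring}
\label{sec:col}

In the minimum entropy coloring problem, $U$ is the vertex set of a weighted graph $G$, and $\mathcal S$ consists of its independent sets. The optimum $\OPT(G)$ is the {\em chromatic entropy} of $G$, and $\alpha_k$ is the largest weight of a $k$-colorable induced subgraph. An unweighted graph carries uniform weights.

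If $G$ is the incomparability graph of a poset (a {\em cocomparability graph}), its colorings are the partitions of the poset into chains. Suppose that the poset has $n$ elements and is unweighted. By the theorems of Greene and Kleitman~\cite{G76,GK}, the numbers $\lambda_k:=n(\alpha_k-\alpha_{k-1})$ are nonincreasing, and the analogous numbers for antichains form the conjugate partition $\lambda'$. We call $\lambda$ the {\em shape} of the poset; see~\cite{BF} for a survey. The profile of $G$ is thus $\lambda/n$. In particular, for unweighted interval graphs $H(p)$ is the lower bound used in~\cite{CFJ}.

When the poset is the intersection of two linear orders, $G$ is a {\em permutation graph}. Chains are then the increasing subsequences of a permutation, and $\lambda$ is its Robinson--Schensted shape~\cite{G74}. For example, $236145$ has shape $(4,2)$, so $H(p)\approx0.918$. Removing its only increasing subsequence of length four leaves a decreasing pair, and the best coloring is $\{236,145\}$, of entropy $1$.

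\paragraph{Results.}

The problem is strongly NP-hard on weighted interval graphs~\cite{CFJcol}. For the classes below, the best published error that we know of is $\log e$ bits, which is valid for all perfect graphs. For unweighted interval graphs it is one bit~\cite{CFJ}.

\begin{corollary}
Minimum entropy coloring can be approximated in polynomial time within $0.443$ bits on weighted cocomparability graphs (including interval and permutation graphs), weighted comparability graphs, and weighted line graphs of bipartite graphs.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:alg}, it suffices to find a maximum weight $k$-colorable subgraph and its coloring, for every $k$. We recall the standard methods. A heaviest union of $k$ chains is a minimum cost flow of value at most $k$, in which each element $v$ is an arc of capacity $1$ and cost $-w(v)$. For $k$ antichains, we maximize $\sum_vw(v)(b_v-a_v)$ subject to $0\le a_v\le b_v\le k$ and $b_v\le a_v+1$ for all $v$, and $b_u\le a_v$ whenever $u<v$. This system is totally unimodular, and in an integral solution each $v$ with $b_v=a_v+1$ receives color $b_v$. In a bipartite graph, the unions of $k$ matchings are the subgraphs of maximum degree at most $k$, and a heaviest one is again given by a flow.
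\end{proof}

The next two theorems show that Theorems~\ref{thm:range} and~\ref{thm:const} cannot be improved.

\begin{theorem}
\label{thm:shape}
Let $p$ be any positive nonincreasing distribution on $[m]$. Over the weighted cocomparability graphs with profile $p$, the chromatic entropy has minimum $H(p)$ and supremum $H^+(p)$. If $p$ is rational, the same holds for unweighted cocomparability graphs.
\end{theorem}

\begin{theorem}
\label{thm:perm}
For every $\epsilon>0$, there is an unweighted permutation graph $G$ whose profile $p$ satisfies
$$
\OPT(G)\ge H(p)+\log e-1-\epsilon.
$$
\end{theorem}

In both proofs we may use weights, by the following lemma.

\begin{lemma}
\label{lem:blowup}
For every cocomparability graph with rational weights, there is an unweighted cocomparability graph with the same profile and the same chromatic entropy. The same holds for permutation graphs.
\end{lemma}
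\begin{proof}
Replace each element $v$ of the poset by a chain of copies, of length proportional to $w(v)$. An intersection of two linear orders remains one, since the copies can be placed consecutively in both. A chain containing one copy of $v$ can be extended to all of them, so the numbers $\alpha_k$ are unchanged. In a coloring, moving all copies of $v$ to the largest class containing one of them does not increase the entropy. Hence some optimal coloring keeps the copies of every element together.
\end{proof}

\paragraph{The Worst Case for a Given Shape.}

The extremal poset is an interval order with one change: intervals that start at the same point are comparable.

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
The complete graph with weights $p$ attains $H(p)$. For the supremum, fix an integer $T>m$. The elements of our poset are the intervals $[u-j,u)$ with $u\in[T]$ and $j\in[m]$, and an interval of length $j$ has weight $p_j/T$. We let $I<I'$ if $I$ lies entirely to the left of $I'$, or if they have the same left endpoint and $I$ is shorter. This relation is transitive.

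The $m$ intervals with a given right endpoint form an antichain. A union of $k$ chains contains at most $k$ of them, so $\alpha_k\le p_1+\dots+p_k$. Conversely, the intervals of length at most $k$ split into $k$ chains according to their left endpoint modulo $k$. Hence the profile is $p$.

Consider any partition into chains. For a chain $C$ and an integer $t$, let $J_{C,t}$ be the set of lengths of the intervals of $C$ with left endpoint $t$. We ignore empty sets. Intervals of $C$ with different left endpoints are disjoint, so $\sum_t\max J_{C,t}\le T+m$. Also, $\sum_tp(J_{C,t})=Tw(C)$. Jensen's inequality gives
$$
\sum_tp(J_{C,t})\log\frac{\max J_{C,t}}{p(J_{C,t})}\ \le\ T\,w(C)\log\frac{T+m}{T\,w(C)}.
$$
We sum this over all chains $C$. Every term on the left is nonnegative. For $0\le t\le T-m$, the sets $J_{C,t}$ partition $[m]$, and thus contribute at least $H^+(p)$. It follows that
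$$
\OPT\ge(1-m/T)\,H^+(p)-\log(1+m/T).
$$
Letting $T\to\infty$, we conclude with Theorem~\ref{thm:range} and Lemma~\ref{lem:blowup}.
\end{proof}

\paragraph{Tightness for Permutation Graphs.}

The posets above need not be intersections of two linear orders, so Theorem~\ref{thm:perm} requires another construction. We take a lexicographic power of the following gadget.

Fix an integer $B\ge1$ and let $b:=B+1$. Let $Q$ be the poset on $[b]\times[b]$ in which $(c,d)<(c',d')$ if $c<c'$ and $d\ge d'$. The $b$ elements $(c,c)$ are {\em marked}, and the other $bB$ elements are {\em unmarked}.

\begin{lemma}
\label{lem:gadget}
The poset $Q$ has the following properties.
\begin{enumerate}
\item[(a)] It is the intersection of two linear orders.
\item[(b)] It is a union of $b$ chains, and its unmarked elements are a union of $B$ chains of size $b$.
\item[(c)] If unmarked elements have weight $y_0\ge0$ and marked elements have weight $y_1\ge0$, then every chain has weight at most $By_0+\max\{y_0,y_1\}$.
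\end{enumerate}
\end{lemma}
\begin{proof}
For (a), order the elements lexicographically by $(c,d)$ and by $(-d,c)$. For (b), the elements with a given second coordinate form a chain. The unmarked elements are partitioned by the chains $\{(c,i+1):c\le i\}\cup\{(c,i):c>i\}$ with $i\in[B]$. For (c), the elements of a chain have distinct first coordinates, and at most one of them is marked.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perm}]
Fix an integer $K\ge1$. We order $Q^K$ by letting $u<v$ if $u_t<v_t$ in $Q$ at the first coordinate $t$ where $u$ and $v$ differ. This is the intersection of the lexicographic powers of the two linear orders of Lemma~\ref{lem:gadget}(a).

The {\em word} of $v\in Q^K$ is the string $x(v)\in\{0,1\}^K$ with a $1$ at each marked coordinate. If a word $x$ of length $K$ has $z(x)$ zeros, then $b^KB^{z(x)}$ elements have word $x$. The {\em level} $\ell(v)$ is the position of the last $1$ in $x(v)$. Elements with the all-zero word will be discarded. For real $\ell$, let
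$$
N_\ell:=b^\ell B^{K-\ell}.
$$
A product of chains of $Q$ is a chain of $Q^K$. Hence, by Lemma~\ref{lem:gadget}(b),
\begin{equation}
\label{eq:cover}
\text{for $\ell\in[K]$, the elements of level at most $\ell$ are covered by $N_\ell$ chains.}
\end{equation}

We now choose weights so that all levels weigh the same and no chain is too heavy for its average level. Let $D:=2B+1$ and, for every integer $g$ (possibly negative),
$$
\kappa(g):=\max\{0,\,1-g/D\}.
$$
Note that $\kappa(0)=1$ and $\sum_{g\ge1}\kappa(g)=B$. To every binary word $x$ we associate a function $Z_x:\mathbb Z\to\mathbb Q_{\ge0}$. For the empty word, $Z_\emptyset(r):=\frac1B\sum_{i\le0}\kappa(r-i)$. For a word $x$ of length $t-1$,
$$
Z_{x0}(r):=Z_x(r),\qquad Z_{x1}(r):=Z_x(t)\,\kappa(r-t).
$$
An element $v$ with a nonzero word receives the weight $\omega(v):=Z_{x(v)}(\ell(v))$. By definition,
\begin{equation}
\label{eq:Z}
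Z_{x(v)}(r)=\omega(v)\,\kappa(r-\ell(v))\qquad\text{for all } r.
\end{equation}

\begin{claim}
\label{cl:sum}
For every $t\ge1$, we have $\sum_{x\in\{0,1\}^{t-1}}B^{z(x)}Z_x(t)=B^{t-1}$.
\end{claim}
\begin{proof}
Let $S_t(r):=\sum_{x\in\{0,1\}^t}B^{z(x)}Z_x(r)$. We show by induction that $S_t(r)=B^{t-1}\sum_{i\le t}\kappa(r-i)$. This holds for $t=0$. If it holds for $t-1$, then $S_{t-1}(t)=B^{t-2}\sum_{g\ge1}\kappa(g)=B^{t-1}$, which is the claimed identity. The formula for $t$ then follows from $S_t(r)=B\,S_{t-1}(r)+S_{t-1}(t)\,\kappa(r-t)$.
\end{proof}

The words of level $\ell$ are $x10^{K-\ell}$ with $x\in\{0,1\}^{\ell-1}$, and their elements have weight $Z_x(\ell)$. By Claim~\ref{cl:sum}, each of the $K$ levels therefore has total weight $b^KB^{K-\ell}B^{\ell-1}=b^KB^{K-1}$.

\begin{claim}
\label{cl:cross}
Let $x$ have length $t-1$. Then $Z_{x1}(r)\ge Z_{x0}(r)$ for $r\ge t$, and $Z_{x1}(r)\le Z_{x0}(r)$ for $r\le t$.
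\end{claim}
\begin{proof}
The function $Z_x$ is a nonnegative combination of the functions $r\mapsto\kappa(r-i)$ with $i<t$. It thus suffices to compare $\kappa(t-i)\kappa(r-t)$ with $\kappa(r-i)$. Let $\beta:=(t-i)/D>0$ and $\gamma:=(r-t)/D$, and observe that
$$
(1-\beta)(1-\gamma)=(1-\beta-\gamma)+\beta\gamma.
$$
Suppose that $\gamma\ge0$. Either $\kappa(r-i)=0$, or $\beta+\gamma<1$ and the identity gives the first inequality. Suppose that $\gamma\le0$. Either $\kappa(t-i)=0$, or $\beta<1$ and the identity gives the second.
\end{proof}

The next claim is the heart of the proof. For the weights $Z_{x(v)}(r)$, it pays for a chain to use marked elements before coordinate $r$ and to avoid them afterwards, whatever it did in earlier coordinates.

\begin{claim}
\label{cl:chain}
For every chain $C$ of $Q^K$ and every integer $r\ge1$,
$$
\sum_{v\in C}Z_{x(v)}(r)\le b^{K-r+1}B^{r-1}.
$$
\end{claim}
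\begin{proof}
The product of $C$ with a chain of $b$ unmarked elements is a chain of $Q^{K+1}$, for which both sides are multiplied by $b$. We may thus assume $K\ge r$.

Define $M_x:=Z_x(r)$ for words of length $K$, and $M_x:=B\,M_{x0}+\max\{M_{x0},M_{x1}\}$ for shorter words. Consider the elements of $C$ that begin with given $t$ coordinates, whose word is $x$. If $t<K$, their next coordinates form a chain of $Q$. By Lemma~\ref{lem:gadget}(c) and downward induction on $t$, these elements contribute at most $M_x$ to the sum. It remains to compute $M_\emptyset$.

For words $x$ of length $t\ge r-1$, the second part of Claim~\ref{cl:cross} gives $M_x=b^{K-t}Z_x(r)$, again by downward induction. For $t\le r-1$, we show that there are coefficients $c_{t,s}\ge0$ such that
\begin{equation}
\label{eq:linear}
M_x=\sum_{s=t+1}^rc_{t,s}\,Z_x(s)\qquad\text{for all } x\in\{0,1\}^t.
\end{equation}
This holds for $t=r-1$. Suppose that it holds for some $t\ge1$, and let $x$ have length $t-1$. By~\eqref{eq:linear} and the first part of Claim~\ref{cl:cross}, we have $M_{x1}\ge M_{x0}$. Hence
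$$
M_x=B\,M_{x0}+M_{x1}=B\sum_{s=t+1}^rc_{t,s}Z_x(s)+\Big(\sum_{s=t+1}^rc_{t,s}\,\kappa(s-t)\Big)Z_x(t),
$$
which proves~\eqref{eq:linear} for $t-1$.

In particular, $M_x=B\,M_{x0}+M_{x1}$ for all words of length less than $r-1$. Expanding this recurrence and using Claim~\ref{cl:sum}, we get
$$
M_\emptyset=\sum_{x\in\{0,1\}^{r-1}}B^{z(x)}\,b^{K-r+1}Z_x(r)=b^{K-r+1}B^{r-1}.
$$
This proves Claim~\ref{cl:chain}.
\end{proof}

Discard the elements with the all-zero word or with zero weight, and let $G$ be the incomparability graph of the remaining poset. It is a permutation graph. We give it the rational weights $w:=\omega/(Kb^KB^{K-1})$, so that every level weighs $1/K$. The average level is $\bar\ell:=(K+1)/2$.

We first bound $\OPT(G)$ from below. By~\eqref{eq:Z} and Claim~\ref{cl:chain}, every chain $C$ satisfies
$$
\sum_{v\in C}w(v)\,\kappa(r-\ell(v))\le\frac b{KN_r}\qquad\text{for all integers } r\ge1.
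$$
Let $\mu$ be the $w$-weighted average level of $C$, and take $r:=\lfloor\mu\rfloor+B$. Since $\kappa(g)\ge1-g/D$, the left side is at least $w(C)(1-B/D)=w(C)\,b/D$. As $r\ge\mu+B-1$, we obtain
$$
\log\frac1{w(C)}\ge\log\frac{KN_r}D\ge\log\frac{KN_\mu}D+(B-1)\log\frac bB.
$$
The right side is an affine function of $\mu$. Averaging over the classes of a coloring thus yields
\begin{equation}
\label{eq:low}
\OPT(G)\ge\log\frac{KN_{\bar\ell}}D+(B-1)\log\frac bB.
\end{equation}

We next bound $H(p)$ from above. For $i\in[N_K]$, let $q_i:=b/((K+B)N_\ell)$, where $\ell\in[K]$ is the least index with $i\le N_\ell$. The sequence $q$ is nonincreasing. Since $N_\ell-N_{\ell-1}=N_\ell/b$, its sum is $(b+K-1)/(K+B)=1$. By~\eqref{eq:cover}, the first $N_\ell$ entries of $p$ have sum at least $\ell/K$. Gibbs' inequality and summation by parts give
\begin{equation}
\label{eq:up}
H(p)\le\sum_ip_i\log\frac1{q_i}\le\frac1K\sum_{\ell=1}^K\log\frac{(K+B)N_\ell}b=\log\frac{(K+B)N_{\bar\ell}}b.
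\end{equation}

Subtracting~\eqref{eq:up} from~\eqref{eq:low} and using $D<2b$, we find
$$
\OPT(G)-H(p)\ \ge\ (B-1)\log\Big(1+\frac1B\Big)-1-\log\Big(1+\frac BK\Big).
$$
For $K=B^2$ and $B\to\infty$, the right side tends to $\log e-1$. Lemma~\ref{lem:blowup} removes the weights, and the proof of Theorem~\ref{thm:perm} is complete.
\end{proof}

\paragraph{Interval Graphs.}

We have not determined the supremum of $\OPT(G)-H(p)$ over unweighted interval graphs. Theorems~\ref{thm:range} and~\ref{thm:const} lower the upper bound from $1$ to $\log e-1$. The supremum is at least $1/5$, as shown by two adjacent vertices with four pendant neighbors each. This graph has profile $(4/5,1/5)$. As in Lemma~\ref{lem:blowup}, we may give one color to each group of pendant vertices. Every such coloring refines one with distribution $(1/2,1/2)$ or $(4/5,1/10,1/10)$. The latter is better, and its entropy is $H(p)+1/5$.

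\section{Graph Entropy and Young Diagrams}

Another lower bound on the chromatic entropy is K\"orner's graph entropy~\cite{K73}. It can be defined as
$$
H(G):=\min_{x\in STAB(G)}\ \sum_vw(v)\log\frac1{x_v},
$$
where $STAB(G)$ is the convex hull of the characteristic vectors of the independent sets~\cite{CKLMS}. On an unweighted perfect graph with $n$ vertices, it is within $\log\log n+O(1)$ of the chromatic entropy, and a gap of this order can occur~\cite{POP}. The profile always gives a bound that is at least as good.

\begin{theorem}
\label{thm:korner}
Every weighted graph $G$ with profile $p$ satisfies $H(G)\le H(p)$.
\end{theorem}
\begin{proof}
Let $x$ attain $H(G)$. Moving $x$ towards the characteristic vector of an independent set $S$ cannot decrease the objective, so $\sum_{v\in S}w(v)/x_v\le1$. Fix $\theta>0$, and let $k:=|\{i:p_i\ge\theta\}|$. Since $k$ is zero or a breakpoint, some union $A$ of $k$ independent sets has weight $p_1+\dots+p_k$. Hence
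$$
\sum_i\max\{0,p_i-\theta\}=w(A)-\theta k\le\sum_{v\in A}w(v)\Big(1-\frac\theta{x_v}\Big)\le\sum_vw(v)\max\Big\{0,1-\frac\theta{x_v}\Big\}.
$$
Equivalently, $\sum_ip_i\min\{1,\theta/p_i\}\ge\sum_vw(v)\min\{1,\theta/x_v\}$. For $0<y\le1$, we have $\int_0^1\min\{1,\theta/y\}\,d\theta/\theta=1+\ln(1/y)$. Integrating the inequality against $d\theta/\theta$ thus gives $H(p)\ge H(G)$.
\end{proof}

The partial order production algorithm of Cardinal {\em et al.}~\cite{POP} uses colorings of a poset in place of its graph entropy. Bochkov and Petrov~\cite{BP} bounded a related quantity, the number of linear extensions, in terms of the shape. Our results show that the shape also controls the loss incurred by using colorings. Choose a cell of the Young diagram of $\lambda$ uniformly at random, and let
$$
I(\lambda):=H(\lambda/n)+H(\lambda'/n)-\log n
$$
be the mutual information between its row and its column.

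\begin{corollary}
Let $G$ be the incomparability graph of an unweighted poset of shape $\lambda$. Each of the gaps $\OPT(G)-H(G)$ and $\OPT(\bar G)-H(\bar G)$ is at most $I(\lambda)+\log e-1$. Their sum lies between $I(\lambda)$ and $I(\lambda)+2(\log e-1)$.
\end{corollary}
\begin{proof}
Since $G$ is perfect, $H(G)+H(\bar G)=\log n$~\cite{CKLMS}. Thus $H(\lambda/n)-H(G)$ and $H(\lambda'/n)-H(\bar G)$ have sum $I(\lambda)$. Both are nonnegative by Theorem~\ref{thm:korner}. It remains to apply Theorems~\ref{thm:range} and~\ref{thm:const} to $G$ and $\bar G$.
\end{proof}

\end{document}
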